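# The Retraining Cost of Differentially Private Saturating Counters on Arbitrary Traces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A branch predictor must follow changes in program behaviour, and a side-channel attacker can exploit this. Probabilistic saturating counters have been proved differentially private against a single Prime+Probe attack, with accuracy analysed on independent branch outcomes. We strengthen both requirements. The whole sequence of predictions must be $\varepsilon$-differentially private, which covers all adaptive attacks that observe predictions. Also, on every interval $I$ of every trace fixed in advance, the expected number of mispredictions may exceed that of the better constant prediction by at most $\alpha|I|+B$. We determine the least possible retraining cost $B$ within a factor $2+o(1)$. With $L=\ln(1/\alpha)$, as $\alpha\to0$ and uniformly in $\varepsilon>0$, it satisfies

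$$
(1-o(1))\Big(\frac1{4\alpha}+\frac{2L\ln L}{\varepsilon}\Big)\le B^*(\alpha,\varepsilon)\le(1+o(1))\Big(\frac1{4\alpha}+\frac{4L\ln L}{\varepsilon}\Big).
$$

The lower bound holds for predictors with unlimited memory. The upper bound is attained by a saturating counter whose noise is a self-similar random set. As a consequence, we determine up to constants the minimax regret of tracking the better of two experts under pure differential privacy, for $\varepsilon\le1$, an oblivious adversary and any positive number of switches.

## 1 Introduction

Processors predict the direction of a branch with small saturating counters, which are shared between processes. An attacker can steer such a counter, let a victim execute a secret-dependent branch, and recover the secret from later predictions. Zhao et al. [20] proposed probabilistic saturating counters (PSCs) as a defence. Chi et al. [7] then designed a PSC with a differential privacy (DP) guarantee and computed its stationary misprediction rate.

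That analysis restricts both the attacker and the program. The attacker performs one Prime+Probe attack from the strongly taken state, and adaptive and repeated attacks are left open. The program's outcomes are independent with a fixed bias. A stationary rate does not record how long a counter takes to recover when the bias changes, although quick recovery is the reason why counters saturate.

In this paper, we remove both restrictions. The attacker may follow any strategy and sees every prediction. The program may be any fixed trace. We allow a misprediction overhead $\alpha$ per branch and ask for the least additional cost $B$ of each change of behaviour. Without privacy, the answer is about $1/(4\alpha)$. Detecting one abrupt change privately suggests an extra cost of order $\ln(1/\alpha)/\varepsilon$. We show that the extra cost is larger by a factor of order $\ln\ln(1/\alpha)$.

Our contributions are:

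1. a lower bound on $B$ for all private predictors, valid also for $(\varepsilon,\delta)$-DP with $\delta\le\alpha\varepsilon$ (Thm. 1);
2. a purely private counter that matches this bound within a factor $2+o(1)$ as $\alpha\to0$, on traces of unbounded length (Thm. 2);
3. the exact range of $\varepsilon$ in which privacy is asymptotically free (Cor. 1); and
4. the order of the minimax switching regret for two experts under pure DP against oblivious adversaries (Thm. 3).

**Related work.** Prediction of individual binary sequences was studied by Cover [9], whose betting interpretation we use. Meron and Feder [18] analysed saturating counters with randomized predictions in this setting, and our term $1/(4\alpha)$ is the cost of such a counter. Switching regret and regret on intervals come from [14] and [13].

Private prediction against a *fixed* expert has been studied extensively [1,2,3,17,21], and additive privacy costs of order $\mathrm{polylog}(N)/\varepsilon$ over $N$ steps are known [1,21]. The closest work on *changing* experts is by Asi, Raman and Saha [4]. For two experts, $s$ switches and an oblivious adversary, they obtain a privacy term $O(sN^{1/3}\log(N/\delta)\log N/\varepsilon^{2/3})$. The privacy term of their lower bound does not grow with $N$. To our knowledge, the correct order was unknown.

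Our privacy notion is DP under continual observation [10]. Cohen et al. [8] proved logarithmic lower bounds for monitoring a threshold in this model. Harrison and Leeman [12] showed that purely private running sums need root-mean-square error of order $\log^{3/2}(\varepsilon N)/\varepsilon$. This is too large for our purpose, so our counter does not release running sums.

Several ingredients are borrowed. Bounding a correlation by Stein's identity and privacy is the score attack [6]. Testing a triangular matrix against the Hilbert matrix is classical [16]. Correlating predictions over time while preserving their marginals is the idea of lazy online learning [15], used for privacy in [2,3]. We also use the sparse vector technique [11], a theorem of Stein and Weiss [19], and basic facts on stable subordinators [5].

## 2 Preliminaries

Throughout, $L=\ln(1/\alpha)$. Every $o(1)$ refers to $\alpha\to0$ and is uniform in $\varepsilon$.

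### 2.1 Predictors and retraining cost

We write branch outcomes as $x_t=+1$ (taken) or $x_t=-1$ (not taken), and predictions as $y_t=1$ or $y_t=0$, respectively. A *predictor* is a randomized procedure that outputs $y_t$ after reading $x_1,\dots,x_{t-1}$. Probabilistic Moore machines are the finite-state predictors.

At step $t$, the excess misprediction over "never taken" is $-y_tx_t$. The excess over "always taken" is $(1-y_t)x_t$.

**Definition 1.** A predictor is *$(\alpha,B)$-competitive* if, for every fixed trace $x$ and every interval $I$,

$$
\max\Big\{0,\sum_{t\in I}x_t\Big\}-\mathbb E\sum_{t\in I}y_tx_t\le\alpha|I|+B .
$$

Thus, however a trace is divided into phases, the predictor loses at most $\alpha$ per branch and $B$ per phase against the best constant prediction for each phase.

### 2.2 Differential privacy and adaptive attacks

**Definition 2.** A predictor is *$(\varepsilon,\delta)$-private* if $\Pr[y\in O\mid x]\le e^\varepsilon\Pr[y\in O\mid x']+\delta$ for all finite traces $x,x'$ that differ in one position and all sets $O$ of prediction sequences. It is *$\varepsilon$-private* if $\delta=0$.

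Let $B^*(\alpha,\varepsilon)$ be the infimum of those $B$ for which an $\varepsilon$-private, $(\alpha,B)$-competitive predictor exists.

An *adaptive attacker* interacts with the predictor for finitely many steps. It sees all predictions, but not the internal state. At each step it either chooses an outcome or runs the victim, whose outcome is a secret $v$.

**Proposition 1.** *If a predictor is $\varepsilon$-private and an adaptive attacker runs the victim at most $k$ times, then changing $v$ changes the probability of any view by a factor of at most $e^{k\varepsilon}$.*

*Proof.* Fix the attacker's coins. A view $y$ determines one trace $x^v$ for each value of $v$, and these traces differ in at most $k$ positions. By causality, the view has probability $\Pr[y\mid x^v]$. Apply Def. 2 at most $k$ times. ∎

Conversely, each pair of neighbouring traces is an attack with $k=1$. The enhanced PSC of [7], with positive update probability, is not $\varepsilon$-private in this sense for any $\varepsilon$. Its prediction changes from taken to not taken only on a not-taken outcome, so observing that change reveals the outcome. This does not contradict [7], where priming is assumed to end in the strongly taken state.

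## 3 Retraining Cost of Arbitrary Private Predictors

In this section, we bound $B$ from below without any restriction on memory.

**Theorem 1.** *If a predictor is $(\alpha,B)$-competitive and $(\varepsilon,\delta)$-private with $\delta\le\alpha\varepsilon$, then*

$$
B\ge(1-o(1))\Big(\frac1{4\alpha}+\frac{2L\ln L}{\varepsilon}\Big).
$$

### 3.1 Modeling a predictor as a gambler

A *fractional trace* $\mu\in[-1,1]^n$ stands for independent outcomes with means $\mu_t$. Define its sum, the predictor's gain, and its wealth by

$$
S(\mu)=\sum_t\mu_t,\qquad g(\mu)=\mathbb E\sum_ty_tx_t=\sum_t\mu_t\Pr[y_t=1],\qquad W(\mu)=g(\mu)+\alpha|\mu|,
$$

where $|\mu|=n$. Averaging Def. 1 gives, for every concatenation $\mu\nu$,

$$
W(\mu\nu)-W(\mu)\ge\max\{0,S(\nu)\}-B. \tag{1}
$$

In particular, wealth is bounded below. The next proposition says that a private predictor near its minimum wealth can be made to miss a long rise of $S$.

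**Proposition 2.** *Let $\alpha$ be sufficiently small, and let a predictor be $(\varepsilon,\delta)$-private with $\varepsilon\le\alpha L^2$ and $\delta\le\alpha\varepsilon$. Suppose that $W(\mu)\le w+\alpha/\varepsilon$, and that $W(\mu\nu)\ge w$ whenever $|\nu|\le1/(\alpha\varepsilon)$. Then some $\nu$ with $|\nu|\le1/(\alpha\varepsilon)$ satisfies*

$$
S(\nu)\ge(2-o(1))\frac{L\ln L}{\varepsilon},\qquad W(\mu\nu)\le w+\frac1\varepsilon .
$$

The proof is in Appendix A. It uses random traces with correlations spread over all time scales. A private predictor with spare wealth about $e^{-\ell}/\varepsilon$ can exploit these only weakly, so $S$ can rise by order $L/\varepsilon$ before $\ell$ halves. The number of halvings is of order $\ln L$.

### 3.2 Deriving the lower bound

*Proof of Thm. 1.* Let $w=\inf W\ge-B$, and choose $\mu$ with $W(\mu)\le w+\alpha/\varepsilon$. If $\varepsilon\le\alpha L^2$, take $\nu$ from Prop. 2. Otherwise $L\ln L/\varepsilon=o(1/\alpha)$, and we let $\nu$ be empty.

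Put $a=\lceil1/(2\alpha)\rceil$ and $c=\lceil a/L\rceil$. Append fair signs to $\mu\nu$ until their sum reaches $a$ or $-c$. Each step increases $W$ by $\alpha$ in expectation. The expected duration is $ac$, and $a$ is reached first with probability $c/(a+c)$. Since $W-w\ge0$, optional stopping yields a continuation $\nu'$ with $S(\nu')=a$ and

$$
W(\mu\nu\nu')-w\le\Big(\frac1\varepsilon+\alpha ac\Big)\frac{a+c}{c}\le\frac{1+L}{\varepsilon}+\frac{1+o(1)}{4\alpha}.
$$

By (1), $B\ge S(\nu)+a-(W(\mu\nu\nu')-w)$, which gives the claim. ∎

## 4 Countdown PSC Model and Parameter Synthesis

In this section, we construct a counter that nearly attains Thm. 1. Its predictions respond to each new input, yet their privacy loss does not accumulate over time.

### 4.1 The countdown primitive

For $\theta\in(0,1)$, let $\mathcal R_\theta$ be the closed range of a stable subordinator of index $1-\theta$ started at $0$. For fixed $a>0$, let $D_a$ be its first point in $[a,\infty)$. We use two standard facts [5].

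- **Overshoot.** The variable $\xi=D_a/a-1$ has density $\frac{\sin\pi\theta}{\pi}\frac{\xi^{\theta-1}}{1+\xi}$ on $(0,\infty)$.
- **Regeneration.** The set $(\mathcal R_\theta\cap[D_a,\infty))-D_a$ is a copy of $\mathcal R_\theta$, independent of $\mathcal R_\theta\cap[0,D_a]$.

Fix a rate $\lambda>0$ and allow real inputs $x_t\in[-1,1]$. Put

$$
S_t=x_1+\dots+x_t,\qquad w_t=e^{\lambda S_{t-1}},\qquad A_0=1/\lambda,\qquad A_t=A_{t-1}+w_t .
$$

We call $[A_{t-1},A_t)$ *slot* $t$. Taken outcomes lengthen all later slots.

**Definition 3.** A *countdown* draws $(\theta,X)\in(0,1)\times(0,\infty]$ independently of the inputs. It then outputs $y_t=1$ exactly when $X+\mathcal R_\theta$ meets slot $t$. It is *admissible* if, given $\theta$ and $X<\infty$, the variable $\ln X$ has a density whose logarithm is $1$-Lipschitz.

A countdown can be run with one register $h$. This holds the distance from the start of the current slot to the next point of the set, in units of the slot length.

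> **Algorithm 1 (one countdown step).**
> 1. If $h<1$, predict taken, draw a fresh $\xi$, and set $h\gets(1-h)\xi$.
> 2. Otherwise, predict not taken and set $h\gets h-1$.
> 3. Read $x$ and set $h\gets he^{-\lambda x}$.

Changing one input rescales all later slots by the same factor. By self-similarity, only one gap of the random set is affected.

**Lemma 1.** *In an admissible countdown, changing one input by $d$ changes the probability of every output sequence by a factor of at most $e^{\lambda|d|}$.*

We need two countdowns, for the weak and the strong states of the counter. Write $u_t=\Pr[y_t=1]$.

**Lemma 2 (weak countdown).** *Let $q,\theta\in(0,1)$, and define $M$ by $q(1+\theta)M^\theta=1$. There is an admissible countdown with $u_t=qe^{\theta\lambda S_{t-1}}$ whenever $A_t\le M$.*

**Lemma 3 (strong countdown).** *Let $\lambda\le1/4$, $q\in(0,1/2]$ and $\theta_0\in(0,1)$. Put $\Lambda=\ln\frac1{\theta_0\lambda^2}$ and suppose $\theta_0\Lambda\le1/4$. There is an admissible countdown such that, for every input sequence, there are numbers $G_0=0,G_1,G_2,\ldots$ with*

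1. *$0\le G_t\le6q/(\theta_0\lambda)$;*
2. *$u_tx_t\ge G_t-G_{t-1}-50q\theta_0\lambda$;*
3. *$G_t\ge2q/(\theta_0\lambda)$ whenever $\lambda S_t\ge\Lambda\ln\Lambda+40/\theta_0$.*

The proofs are in Appendix B. Lemma 3 is the counterpart of Prop. 2. The strong countdown starts with no wealth to risk, but has earned a prescribed amount once $S$ has risen by about $\Lambda\ln\Lambda/\lambda$.

### 4.2 The counter and its parameters

Fix $\eta\in(0,1/20]$, and let $\alpha$ be sufficiently small in terms of $\eta$. We may assume $\varepsilon\le\alpha L^2$, since lowering $\varepsilon$ to this value changes the target bound by $o(1/\alpha)$. Set

$$
b=\Big\lceil\frac\alpha\varepsilon\Big\rceil,\qquad
\lambda=\frac{(1-\eta)\varepsilon b}{2},\qquad
\Delta=\frac{200L}{\eta\lambda},\qquad
r=\max\Big\{\frac{\eta^2}{2\alpha},\frac{\Delta}{\eta^3}\Big\},
$$

$$
\theta_0=\frac{\eta}{10r\lambda},\qquad
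\Lambda=\ln\frac1{\theta_0\lambda^2},\qquad
H=\frac{\Lambda\ln\Lambda}{\lambda}+\frac{400r}{\eta}+\Delta .
$$

Then $\alpha/4\le\lambda\le\alpha L^2$ and $r=\alpha^{-1+o(1)}$. Hence $\Lambda=(2+o(1))L$. Also $\theta_0\le\eta^5/(2000L)$, so $\theta_0\Lambda\le1/4$.

Let $J\ge3$ be the least odd integer with $\gamma:=(1-2\eta)/(J-2)\le\eta^2(1-5\eta)$. For $1\le j\le J-1$, put $q_j=\eta+(j-1)\gamma$. Thus $q_{J-j}=1-q_j$ and $J\le(1+O(\eta))/\eta^2$.

**Rounds and levels.** Branches are grouped into *rounds* of $b$. One prediction is used throughout a round, and the round's input is the average of its outcomes. The counter has levels $0,\dots,J$ and starts at $(J-1)/2$.

**Epochs.** Time is divided into *epochs*. Each epoch resets $S$ to $0$ and starts a fresh countdown of rate $\lambda$.

| Level | Countdown |
|---|---|
| $j=0$ | Lemma 3 with $q=\eta/10$ and $\theta_0$ |
| $0<j<J/2$ | Lemma 2 with $q=q_j$ and $\theta=\eta^2/(q_jr\lambda)$ |
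| $j>J/2$ | that of level $J-j$, with inputs negated and outputs complemented |

**Moves.** Each level has an upward threshold $h^+$ and a downward threshold $h^-$. The threshold is $H$ for moves between $0$ and $1$ and between $J-1$ and $J$, in either direction. All other thresholds are $r$.

After each round, the queries $S-h^+$ and $-S-h^-$ are passed to the epoch's instance of AboveThreshold. This mechanism draws one Laplace threshold of scale $4/(b\eta\varepsilon)$ and adds fresh Laplace noise of scale $8/(b\eta\varepsilon)$ to each query. It stops at the first noisy query that reaches the threshold. It is $\eta\varepsilon$-DP for queries of sensitivity $2/b$ [11, Thm. 3.23]. When it stops, the epoch ends and the level moves one step up or down accordingly, saturating at $0$ and $J$.

**Timeouts.** If AboveThreshold has not stopped after a round, the epoch ends with probability $\alpha^{5/2}$. It ends in any case after $n_0=\lceil\alpha^{-3}\rceil$ rounds. A timeout leaves the level unchanged.

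**Theorem 2.** *For every $\varepsilon>0$ and all sufficiently small $\alpha$, there is an $\varepsilon$-private probabilistic Moore machine that is $(\alpha,B)$-competitive with*

$$
B\le(1+o(1))\Big(\frac1{4\alpha}+\frac{4L\ln L}{\varepsilon}\Big).
$$

The proof is in Appendix C. It applies the construction above with $\alpha/(1+3\eta)$ in place of $\alpha$, and lets $\eta$ tend to $0$ slowly.

### 4.3 Privacy-utility trade-off

Theorems 1 and 2 give the bounds in the abstract and the following threshold.

**Corollary 1.** *Let $\alpha\to0$ and $\varepsilon=\varepsilon(\alpha)$. Then $B^*(\alpha,\varepsilon)=(1+o(1))/(4\alpha)$ if and only if $\varepsilon/(\alpha L\ln L)\to\infty$.*

**Repeated attacks.** By Prop. 1, the choice $\varepsilon=\varepsilon_0/k$ limits the total leakage of $k$ victim executions to $\varepsilon_0$. For fixed $\varepsilon_0$, a counter can therefore withstand $k=o(1/(\alpha L\ln L))$ adaptive attacks at asymptotically the non-private retraining cost. The privacy guarantee extends to a table of independent counters whose access pattern does not depend on the secret, since each outcome enters one counter.

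**Tracking the best expert.** Compare a predictor on $N$ steps with the best prediction sequence that changes value at most $s$ times. Let $R_s(N,\varepsilon)$ be the infimum, over $\varepsilon$-private predictors, of the largest expected excess of mispredictions on a fixed trace.

**Theorem 3.** *For $0<\varepsilon\le1$ and $1\le s\le N$, put $\Gamma=16+\varepsilon N/s$. Then, with absolute constants,*

$$
R_s(N,\varepsilon)=\Theta\Big(\min\Big\{N,\ \sqrt{sN}+\frac s\varepsilon\ln\Gamma\,\ln\ln\Gamma\Big\}\Big).
$$

The proof is in Appendix D. The upper bound also holds for two experts with losses in $[0,1]$: take $x_t$ to be their loss difference, which the construction permits. The lower bound extends to more experts by duplication.

For piecewise i.i.d. losses and two experts, Asi et al. [4] obtain regret $O(\sqrt{sN\log N}+s\log N/\varepsilon)$. With $s$ constant and $\varepsilon=N^{-3/4}$, Thm. 3 shows that arbitrary fixed traces are harder by a factor of order at least $\log\log N$.

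## 5 Conclusion

We determined, within an asymptotic factor of two, the retraining cost of a predictor that is private against adaptive attacks and competitive on all fixed traces. Privacy adds a term of order $\ln(1/\alpha)\ln\ln(1/\alpha)/\varepsilon$. The gap between the constants $2$ and $4$ remains open.

The construction assumes ideal random numbers, and its lower-order terms are large. We have not minimized its number of states or evaluated it in hardware. Predictors indexed by a shared, secret-dependent history are outside our analysis.

## References

1. Agarwal, N., Singh, K.: The price of differential privacy for online learning. ICML (2017)
2. Asi, H., Feldman, V., Koren, T., Talwar, K.: Private online prediction from experts: separations and faster rates. COLT (2023)
3. Asi, H., Koren, T., Liu, D., Talwar, K.: Private online learning via lazy algorithms. arXiv:2406.03620 (2024)
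4. Asi, H., Raman, V., Saha, A.: Tracking the best expert privately. arXiv:2503.09889 (2025)
5. Bertoin, J.: Subordinators: examples and applications. In: Lecture Notes in Mathematics 1717. Springer (1999)
6. Cai, T.T., Wang, Y., Zhang, L.: Score attack: a lower bound technique for optimal differentially private learning. arXiv:2303.07152 (2023)
7. Chi, Z., et al.: Synthesizing probabilistic saturating counters with differentially private formal guarantees. arXiv:2608.10521 (2026)
8. Cohen, E., Lyu, X., Nelson, J., Sarlós, T., Stemmer, U.: Lower bounds for differential privacy under continual observation and online threshold queries. COLT (2024)
9. Cover, T.M.: Behavior of sequential predictors of binary sequences. Fourth Prague Conference on Information Theory (1965)
10. Dwork, C., Naor, M., Pitassi, T., Rothblum, G.N.: Differential privacy under continual observation. STOC (2010)
11. Dwork, C., Roth, A.: The algorithmic foundations of differential privacy. Found. Trends Theor. Comput. Sci. 9 (2014)
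12. Harrison, C., Leeman, E.: Tight lower bounds for differentially private continual counting. arXiv:2609.17650 (2026)
13. Hazan, E., Seshadhri, C.: Efficient learning algorithms for changing environments. ICML (2009)
14. Herbster, M., Warmuth, M.K.: Tracking the best expert. Machine Learning 32 (1998)
15. Kalai, A., Vempala, S.: Efficient algorithms for online decision problems. J. Comput. Syst. Sci. 71 (2005)
16. Kwapień, S., Pełczyński, A.: The main triangle projection in matrix spaces and its applications. Studia Math. 34 (1970)
17. Li, B., Ye, P.: Private online prediction from experts with small losses. arXiv:2610.29575 (2026)
18. Meron, E., Feder, M.: Finite-memory universal prediction of individual sequences. IEEE Trans. Inf. Theory 50 (2004)
19. Stein, E.M., Weiss, G.: An extension of a theorem of Marcinkiewicz and some of its applications. J. Math. Mech. 8 (1959)
20. Zhao, L., et al.: A novel probabilistic saturating counter design for secure branch predictor. J. Comput. Sci. Technol. 36 (2021)
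21. A few experts suffice: near-optimal (private) online learning with limited subscriptions. arXiv:2612.28113 (2026)

## Appendix A. Proof of Proposition 2

### A.1 An inequality for the Hilbert transform

For $Y\in[0,1]^m$, put $F_j(Y)=2Y_j+\sum_{i\ne j}Y_i/(i-j)$.

**Lemma 4.** *There is an absolute constant $C_1$ such that, for all $\ell\ge0$,*

$$
\sum_{j=1}^m|F_j(Y)|\le2(\ell+C_1)\sum_{i=1}^mY_i+me^{-\ell}.
$$

*Proof.* The left side is convex in $Y$ and the right side is affine, so we may assume $Y\in\{0,1\}^m$. Let $E=\bigcup_{Y_i=1}[i-1,i]$ and $f(x)=\mathrm{p.v.}\int_E dz/(z-x)$. The Stein–Weiss theorem [19] states that $\{|f|>t\}$ has measure $2|E|/\sinh t$ for every $t>0$. Hence

$$
\int_0^m|f|\le me^{-\ell}+2|E|\int_{e^{-\ell}}^\infty\frac{dt}{\sinh t}
=me^{-\ell}+2|E|\ln\coth\frac{e^{-\ell}}2\le me^{-\ell}+2|E|(\ell+1).
$$

The interval $[i-1,i]$ contributes $\ln|(i-x)/(i-1-x)|$ to $f(x)$. In $L^1(j-1,j)$, this function is within $O(1/(1+|i-j|^2))$ of the coefficient of $Y_i$ in $F_j$. Summing over $i$ and $j$ gives $\sum_j|F_j|\le\int_0^m|f|+O(|E|)$. ∎

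### A.2 Traces with small expected gain

In this appendix, $\lambda=(e^\varepsilon-1)/2$ and $\Lambda=\sum_{i=1}^m1/i$. Let $C$ be the $m\times m$ matrix with $C_{ii}=2$ and $C_{ij}=1/|i-j|$ otherwise. It is positive definite, because its Toeplitz symbol $2-2\ln|2\sin(\omega/2)|$ is positive. Its entries sum to $2m\Lambda$.

Fix an integer $b\ge1$. For $z\in\mathbb R^m$, let $\bar z$ be $z$ with each coordinate clipped to $[-b,b]$. Let $\nu(z)$ be the fractional trace with $m$ blocks of length $b$, whose entries in block $i$ equal $\bar z_i/b$.

**Lemma 5.** *Let $v>0$ and $\ell\ge0$. Let $Z$ be Gaussian with covariance $vC$ and all means equal to $-2v\lambda(\ell+C_1)$. For every $(\varepsilon,\delta)$-private predictor and every fractional trace $\mu$,*

$$
\mathbb E\,g(\mu\nu(Z))-g(\mu)\le vm\big(\lambda e^{-\ell}+\delta(2+\Lambda)\big)+\mathbb E\|Z-\bar Z\|_1 .
$$

*Proof.* Let $p_\pm$ be the laws of the predictions when one outcome $x_t$ of a fractional trace is fixed to $\pm1$. Pointwise,

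$$
|p_+-p_-|\le(e^\varepsilon-1)\min(p_+,p_-)+(p_+-e^\varepsilon p_-)^++(p_--e^\varepsilon p_+)^+ .
$$

Each of the last two terms has total mass at most $\delta$. The law of the predictions is affine in the mean of $x_t$, with derivative $(p_+-p_-)/2$. So for every function $F$ of the predictions, the derivative of $\mathbb EF$ in that mean has absolute value at most

$$
\lambda\,\mathbb E|F|+\delta\max|F|. \tag{2}
$$

The same bound holds almost everywhere for derivatives in $z_j$, which moves $b$ means at speed at most $1/b$.

Let $Y_i$ be the fraction of taken predictions in block $i$, and let $f_i(z)=\mathbb E_zY_i$ on the trace $\mu\nu(z)$. The gain on $\nu(z)$ is

$$
\sum_i\bar z_if_i(z)\le\sum_iz_if_i(z)+\|z-\bar z\|_1 .
$$

Each $f_i$ is bounded and Lipschitz, so Gaussian integration by parts gives

$$
\mathbb E\sum_iZ_if_i(Z)=-2v\lambda(\ell+C_1)\,\mathbb E\sum_iY_i+v\,\mathbb E\sum_{i,j}C_{ij}\,\partial_jf_i(Z).
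$$

Predictions do not depend on future outcomes, so $\partial_jf_i=0$ for $i<j$. We may therefore reverse the sign of $C_{ij}$ for $i<j$. This gives $\sum_iC_{ij}\partial_jf_i=\partial_j\mathbb E_zF_j(Y)$. Now apply (2) with $|F_j|\le2+\Lambda$, followed by Lemma 4. The terms in $\mathbb E\sum_iY_i$ cancel. ∎

### A.3 Iteration

Fix a small $\eta>0$, and let $\alpha$ be sufficiently small in terms of $\eta$. Since $\varepsilon\le\alpha L^2$, we have $2\lambda=(1+o(1))\varepsilon$. Put

$$
m=\lfloor\alpha^{-2+4\eta}\rfloor,\qquad b=\lceil\alpha^{1-3\eta}/\varepsilon\rceil .
$$

Then $\Lambda=(2-4\eta+o(1))L$ and $\alpha mb\le2\alpha^\eta/\varepsilon$.

We extend $\mu$ in at most $1+(\ln L)/\eta$ stages, each of length $mb$. Their total length is below $1/(\alpha\varepsilon)$. Thus $V=W-w$ is nonnegative on every trace considered.

Suppose that the current trace $\mu'$ has $V(\mu')\le e^{-\ell}/\lambda$, where $L^\eta\le\ell\le\eta L/2$. Initially this holds with $\ell=\eta L/2$. Apply Lemma 5 with

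$$
v=\frac{\eta\Lambda}{4m\lambda^2(\ell+C_1)} .
$$

Here $|\mathbb EZ_i|\le b/2$ and $b^2/v\ge\alpha^{-2\eta}/(8L)$. By Gaussian tails, both $\Pr[Z\ne\bar Z]$ and $\varepsilon\,\mathbb E\|Z-\bar Z\|_1$ are at most $\exp(-\alpha^{-\eta})$.

Moreover, $vm\lambda\le L/(4\lambda)$. Since $e^{-\ell}\ge\alpha^{\eta/2}$, we also have $\delta(2+\Lambda)\le\lambda e^{-\ell}$. Adding $V(\mu')$ and $\alpha mb$ to the bound of Lemma 5 gives

$$
\mathbb E\,V(\mu'\nu(Z))\le Le^{-\ell}/\lambda. \tag{3}
$$

The sum $\sum_iZ_i$ has mean $-d$, where $d=\eta\Lambda/(2\lambda)$, and variance $\sigma^2=2mv\Lambda$. We have $(2d)^2/(2\sigma^2)=\eta(\ell+C_1)$. The Gaussian tail lower bound therefore gives

$$
\Pr[S(\nu(Z))\ge d]\ge e^{-\eta\ell}/L. \tag{4}
$$

By (3), (4) and $V\ge0$, some $z$ has $S(\nu(z))\ge d$ and

$$
V(\mu'\nu(z))\le L^2e^{-(1-\eta)\ell}/\lambda\le e^{-(1-\eta-\eta^2)\ell}/\lambda .
$$

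Append $\nu(z)$, replace $\ell$ by $(1-\eta-\eta^2)\ell$, and repeat until $\ell<L^\eta$. The number of stages lies between $(1-O(\eta))(\ln L)/\eta$ and $1+(\ln L)/\eta$. The total rise is therefore at least

$$
(1-O(\eta))\frac{\Lambda\ln L}{2\lambda}\ge(2-O(\eta))\frac{L\ln L}{\varepsilon},
$$

and at the end $V\le1/\varepsilon$. Since $\eta$ was arbitrary, Prop. 2 follows. ∎

## Appendix B. Analysis of the Countdowns

### B.1 Proof of Lemma 1

Condition on $\theta$ and on whether $X$ is finite. If $X=\infty$, all outputs are $0$. Otherwise regard $[0,A_0)$ as slot $0$, with $w_0=A_0$.

For each slot $t$ that meets the set, record a *visit* $(t,h)$, where $h\in[0,1)$ is the relative position of its first point. The visits determine the outputs, so it suffices to compare their densities up to a fixed slot $n$.

By regeneration, the visits form a Markov chain. After $(s,h)$, the next visit is at distance $Y=(1-h)w_s\xi$ from $A_s$. For the first visit, put $s=-1$, $A_{-1}=0$ and $Y=X$. The density of $\ln\xi$ is proportional to $e^{\theta z}/(1+e^z)$. Thus in all cases $\ln Y$ has a density with $1$-Lipschitz logarithm. If $f$ is the density of $Y$, then for $c'\ge1$,

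$$
c'^{-2}\le\frac{f(c'y)}{f(y)}\le1,\qquad c'^{-1}\le\frac{\Pr[Y\ge c'y]}{\Pr[Y\ge y]}\le1. \tag{5}
$$

A transition to $(t,h')$ contributes the factor $w_tf(w_{s+1}+\dots+w_{t-1}+h'w_t)$ to the joint density. The last factor is $\Pr[Y\ge w_{s+1}+\dots+w_n]$, which we regard as a transition to $t=\infty$.

Increase $x_i$ by $d>0$. This multiplies $w_t$ by $c=e^{\lambda d}$ for every $t>i$. Factors with $t\le i$ are unchanged. So are factors with $s>i$, because $Y$ scales with $w_s$.

One factor remains, with $s\le i<t$. Its argument is multiplied by some $c'\in[1,c]$. Its prefactor $w_t$, if present, is multiplied by $c$. By (5), this factor changes by a ratio in $[1/c,c]$. ∎

### B.2 Proof of Lemma 2

Give $X$ the density $q\theta x^{\theta-1}$ on $(0,M]$ and $q\theta M^{\theta+1}x^{-2}$ on $(M,\infty)$. This has total mass $1$ and is admissible.

For $a,y>0$ with $a+y\le M$, the first point of $X+\mathcal R_\theta$ after $a$ has, at $a+y$, the density

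$$
q\theta(a+y)^{\theta-1}+q\theta y^{\theta-1}\int_0^a\frac{\sin\pi\theta}{\pi}\,x^{\theta-1}(a-x)^{-\theta}\Big(1-\frac{y}{a+y-x}\Big)dx .
$$

The weight in the integral is the density of $a\beta$, where $\beta\sim\mathrm{Beta}(\theta,1-\theta)$. Its moments are $\mathbb E\beta^k=\theta(\theta+1)\cdots(\theta+k-1)/k!$. The binomial series then gives

$$
\mathbb E\frac1{a+y-a\beta}=(a+y)^{\theta-1}y^{-\theta}.
$$

So the density above equals $q\theta y^{\theta-1}$. Taking $a=A_{t-1}$ and integrating over $0<y<w_t$ gives $u_t=qw_t^\theta$. ∎

### B.3 Proof of Lemma 3

The hypotheses give $\Lambda>2$ and $\theta_0<1/8$. Put $\sigma_t=\lambda S_t$, $a_t=\ln A_t$ and $\rho_t=e^{\sigma_t-a_t}=w_{t+1}/A_t$. Then $\rho_0=\lambda$ and $\rho_t=e^{\lambda x_t}\rho_{t-1}/(1+\rho_{t-1})$. By induction,

$$
\rho_t\le e^\lambda-1\le2\lambda\le\tfrac12,\qquad 0<a_t-a_{t-1}\le\rho_{t-1}. \tag{6}
$$

**Construction.** Draw $\theta\in[\theta_0,1/2]$ with density

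$$
p(\theta)=c_0\theta_0^2\theta^{-3}e^{-4\Lambda\theta^2}.
$$

Integrating over $[\theta_0,2\theta_0]$ shows that the normalizing constant satisfies $c_0\le8$. Hence $\mathbb E\theta\le8\theta_0$. Define

$$
\chi(\theta)=\Lambda+8+\frac3\theta+8\Lambda\theta,\qquad
\omega(\theta)=3\Lambda+\int_\theta^{1/2}\frac{\chi(\tau)}{\tau}\,d\tau .
$$

We have $\ln(1/\theta_0)\le\Lambda\le1/(4\theta_0)$ and $\Lambda\ln(1/\theta_0)\le\Lambda\ln\Lambda+1/\theta_0$. Therefore

$$
\omega(\theta_0)\le\Lambda\ln\Lambda+8/\theta_0. \tag{7}
$$

Let $Z$ be an independent Laplace variable of scale $1$, and put $X_0=e^{\omega(\theta)+Z}$. Let $c_\theta=\sin(\pi\theta)/(\pi\theta)\ge1/2$. With probability $q/c_\theta$, use the set $\mathcal R_\theta\cap[X_0,\infty)$. Otherwise use the empty set.

By regeneration, this is a countdown with $\ln X=\omega(\theta)+Z+\ln(1+\xi)$ when $X$ is finite. The independent summand $Z$ makes it admissible.

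**The potential.** For fixed $Z$ and $a\ge\sigma$, define

$$
U(\sigma,a)=\int e^{\theta(\sigma-a)}p(\theta)\,d\theta,\qquad
V(\sigma,a)=\int e^{\theta(\sigma-a)}\frac{p(\theta)}{\theta}\,d\theta,
$$

where both integrals run over $\{\theta:\omega(\theta)+Z\le a\}$. Let

$$
\Phi(\sigma,a)=V(\sigma,a)+e^{-2}\min\big\{(a-Z-\omega(\theta_0))^+,\ 30/\theta_0\big\}.
$$

Then $0\le\Phi\le6/\theta_0$, $\partial_\sigma\Phi=U$ and $\partial_\sigma^2\Phi\le8\theta_0$. For $t\ge1$, set $G_t=(q/\lambda)\,\mathbb E_Z\Phi(\sigma_t,a_t)$. Property 1 is immediate.

Under the hypothesis of property 3, (6) and (7) give $a_t\ge\omega(\theta_0)+30/\theta_0$. Hence $\Phi\ge4/\theta_0$ whenever $Z\le0$, and property 3 follows. It remains to prove property 2.

**The prediction probability.** Condition on $\theta$, on $X_0\le A_{t-1}$, and on the set being used. Slot $t$ is then hit with probability $\Pr[\xi<\rho]$, where $\rho=\rho_{t-1}$. By the overshoot law, this lies between $c_\theta\rho^\theta(1-\theta\rho)$ and $c_\theta\rho^\theta$.

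The variable $\omega(\theta)$ has density $\theta p(\theta)/\chi(\theta)\le3\theta_0$. So by (6), $X_0$ falls in slot $t$ with probability at most $6\theta_0\lambda$. If $X_0\ge A_t$, there is no hit. Consequently

$$
|u_t-q\,\mathbb E_ZU(\sigma_{t-1},a_{t-1})|\le16q\theta_0\lambda+12q\theta_0\lambda. \tag{8}
$$

**Dependence on $a$.** The function $\Phi$ is continuous and piecewise smooth in $a$. Write $y=a-\sigma\ge0$. We claim that

$$
\partial_a\Phi\le3\ \text{ always},\qquad \partial_a\Phi\le e^{-\Lambda}\ \text{ if }y\le\Lambda. \tag{9}
$$

If $a-Z<\omega(1/2)$, then $\Phi=0$. If $a-Z>\omega(\theta_0)$, then $\partial_a\Phi\le e^{-2}-\mathbb Ee^{-\theta y}$. For $y\le\Lambda$, this is nonpositive by Jensen's inequality, since $\Lambda\,\mathbb E\theta\le2$.

In the remaining case, $a-Z=\omega(\vartheta)$ for some $\vartheta\in(\theta_0,1/2)$. With $k(\theta)=p(\theta)e^{-\theta y}$,

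$$
\partial_a\Phi=\frac{k(\vartheta)}{\chi(\vartheta)}-\int_\vartheta^{1/2}k(\theta)\,d\theta .
$$

The first term is at most $\vartheta p(\vartheta)/3\le3$. If $y\le\Lambda$, then $-k'/k\le\chi-8$. Also $\chi'\le8\Lambda\le8\chi$. Therefore

$$
-\Big(\frac k\chi\Big)'\le k\Big(\frac{\chi-8}{\chi}+\frac8\chi\Big)=k .
$$

Integrating gives $\partial_a\Phi\le k(1/2)/\chi(1/2)\le64\theta_0^2e^{-\Lambda}\le e^{-\Lambda}$. This proves (9).

**One round.** First move from $(\sigma_{t-1},a_{t-1})$ to $(\sigma_t,a_{t-1})$, and then to $(\sigma_t,a_t)$. By (6), $y\ge0$ throughout. The first move increases $\Phi$ by at most $\lambda x_tU(\sigma_{t-1},a_{t-1})+4\theta_0\lambda^2$.

The second move has length at most $\rho_{t-1}$. If $y\le\Lambda$ throughout it, then (9) bounds the increase by $e^{-\Lambda}$. Otherwise $\rho_{t-1}\le e^{1-\Lambda}$, and (9) bounds the increase by $9e^{-\Lambda}$. Since $e^{-\Lambda}=\theta_0\lambda^2$,

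$$
\Phi(\sigma_t,a_t)-\Phi(\sigma_{t-1},a_{t-1})\le\lambda x_tU(\sigma_{t-1},a_{t-1})+13\theta_0\lambda^2 . \tag{10}
$$

Finally, $a_0\le\Lambda$, so $\Phi(\sigma_0,a_0)=0$ unless $Z\le-2\Lambda$. Thus $\mathbb E_Z\Phi(\sigma_0,a_0)\le6e^{-2\Lambda}/\theta_0\le\theta_0\lambda^2$. Setting $G_0=0$ therefore costs at most $q\theta_0\lambda$ in the first round.

Average (10) over $Z$, multiply by $q/\lambda$, and use (8). This proves property 2, since $13+28+1\le50$. ∎

## Appendix C. Proof of Theorem 2

**Privacy.** Reveal the predictions together with all epoch boundaries, timeouts and moves. The probability of such a transcript is a product over epochs. Each factor depends only on the level and the inputs of its epoch.

Changing one outcome changes one round's input by at most $2/b$, so it affects one factor. That factor is the product of a countdown probability, an AboveThreshold probability and a data-independent timeout probability. By Lemma 1, it changes by a ratio of at most $e^{2\lambda/b}e^{\eta\varepsilon}=e^\varepsilon$.

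**Finitely many states.** Epochs have bounded length. Take as state the level and the history of outcomes and predictions in the current epoch, including the next prediction. Take the induced conditional probabilities as transition probabilities. This is a probabilistic Moore machine with the same behaviour.

**Good epochs.** Fix a trace. Call an epoch *bad* if it lasts $n_0$ rounds, or if one of its AboveThreshold noises exceeds $80L/(\eta\lambda)$ in absolute value. Otherwise call it *good*. These noises have scale at most $4/(\eta\lambda)$. By a union bound over starting rounds, a given round lies in a bad epoch with probability at most

$$
n_0\big((2n_0+1)\alpha^{20}+(1-\alpha^{5/2})^{n_0-1}\big)\le\alpha^{10}.
$$

Throughout a good epoch, $-h^--\Delta\le S\le h^++\Delta$. An upward move occurs with $S$ within $\Delta$ of $h^+$, and a downward move with $S$ within $\Delta$ of $-h^-$.

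Condition on all AboveThreshold noises and timeouts. This fixes the epochs and levels and leaves the laws of the countdowns unchanged. We bound the excess $\sum(1-u_t)x_t$ over "always taken". The other comparison is the mirror image.

**Inside an epoch.** At level $0$, take $G_t$ from Lemma 3. Then $0\le G_t\le6r$, and $G_t\ge2r$ at an upward move. The error per round is $50q\theta_0\lambda=\eta^2/(2r)\le\alpha$.

At a level $0<j<J/2$, we have $S\le2r$, so $A_t\le\alpha^{-4}e^{2\lambda r}$. Since $\theta\le\eta/(r\lambda)\le\eta^5/(200L)$ and $q_j<1/2$,

$$
\theta\ln A_t\le3\eta<\tfrac12\le\theta\ln M .
$$

Thus Lemma 2 applies. Put $\kappa=\theta\lambda=\eta^2/(q_jr)$ and $G_t=\varphi(S_t)$, where $\varphi(S)=q_j(e^{\kappa S}-1)/\kappa$. Then $u_t=\varphi'(S_{t-1})$. On $(-\infty,2r]$ we have $0\le\varphi'\le1$ and $\varphi''\le e^{2\eta}\eta^2/r\le2e^{2\eta}\alpha$. At level $1$, also $\varphi\ge-q_1/\kappa=-r$.

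For $j<J/2$, set $D_t=S_t-G_t$. For $j>J/2$, set $D_t=-\bar G_t$, where $\bar G_t$ is the quantity $G_t$ of level $J-j$ on the negated inputs. By Lemma 3 and Taylor's theorem, at every level $D_0=0$ and

$$
(1-u_t)x_t\le D_t-D_{t-1}+e^{2\eta}\alpha. \tag{11}
$$

**At a move.** At a level $0<j<J$, for $|S|\le2r$, Taylor's theorem gives

$$
D\le(1-q_j)S-\frac{\eta^2e^{-2\eta}}{2r}S^2 .
$$

Recall that $\Delta\le\eta^3r$ and $\gamma\le\eta^2(1-5\eta)$. Hence, if $S$ is within $\Delta$ of $\pm r$,

$$
D\le r\Big(\pm(1-q_j)+\eta^3-\frac{\eta^2(1-3\eta)}2\Big)\le r\Big(\pm(1-q_j)-\frac\gamma2\Big). \tag{12}
$$

Define

$$
d_0=H-r-\Delta,\qquad d_j=r(1-q_j-\gamma/2)\quad(1\le j\le J-2),\qquad d_{J-1}=r .
$$

We claim that $D\le d_j$ at a move from $j$ to $j+1$, and $D\le-d_j$ at a move from $j+1$ to $j$.

- For $1\le j\le J-2$, both bounds follow from (12).
- For $j=0$, the upward move has $D\le H+\Delta-2r\le d_0$. The downward move has $D\le-H+\Delta+r=-d_0$.
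- For $j=J-1$, the upward move has $D\le r$, and the downward move has $D\le-2r$.

At the two saturating moves, $D\le0$.

Let $P=d_0+\dots+d_{j-1}+D$, where $j$ is the current level. By the claim, $P$ does not decrease when a move changes the level and resets $D$.

The range of $D$ is contained in $[-8r,H+\Delta]$ at level $0$, in $[-H-\Delta,2r]$ at level $1$, and in $[-6r,2r]$ elsewhere. By symmetry of the $q_j$, we have $\sum_{j=1}^{J-2}d_j=r(J-2)/2$. Hence $P$ stays in $[-8r,\ H+rJ/2+2r]$.

Summing (11), any stretch of $n$ rounds in good epochs, uninterrupted by timeouts, therefore has excess at most

$$
B_0+e^{2\eta}\alpha n,\qquad\text{where }B_0=H+rJ/2+10r .
$$

**Arbitrary intervals.** Take an interval of $n$ rounds. Delete the rounds in bad epochs, each of which costs at most $1$, and cut at the timeouts. The expected number of remaining stretches is at most $1+(\alpha^{5/2}+\alpha^{10})n$. Since $B_0=\alpha^{-1+o(1)}$, the expected excess is at most $B_0+(1+3\eta)\alpha n$.

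To return to branches, multiply by $b$ and add $2b$ for incomplete rounds at the ends. The counter is then $((1+3\eta)\alpha,\ b(B_0+2))$-competitive. Moreover,

$$
B_0+2\le\frac{\Lambda\ln\Lambda}{\lambda}+(1+O(\eta))\frac r{2\eta^2},\qquad
\frac b\lambda=\frac2{(1-\eta)\varepsilon},\qquad
\frac{br}{2\eta^2}\le\frac1{4\alpha}+O\Big(\frac L{\eta^6\varepsilon}\Big).
$$

As $\Lambda=(2+o(1))L$, for sufficiently small $\alpha$ we obtain

$$
b(B_0+2)\le(1+O(\eta))\Big(\frac1{4\alpha}+\frac{4L\ln L}\varepsilon\Big).
$$

Replace $\alpha$ by $\alpha/(1+3\eta)$, and let $\eta\to0$ sufficiently slowly. ∎

## Appendix D. Proof of Theorem 3

**Upper bound.** Put $\alpha=\max\{\sqrt{s/N},\,s/(\varepsilon N)\}$. If $\alpha$ exceeds a suitable absolute constant, the trivial bound $N$ suffices. Otherwise Thm. 2 gives regret at most $(s+1)B+\alpha N$. This has the stated order, because $L\le\ln\Gamma$.

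**Lower bound for one switch.** Uniformly random outcomes give the classical bound $\Omega(\sqrt N)$, even without privacy.

Let $C$ be a large absolute constant. Suppose first that $\varepsilon N\le C$. The laws of the predictions on the two constant traces are within a factor $e^C$ of each other. Their expected misprediction counts then sum to at least $e^{-C}N$, so the regret is $\Omega(N)$.

Now let $\varepsilon N>C$ and $R=\ln(\varepsilon N)\ln\ln(\varepsilon N)/\varepsilon$. It remains to treat the case $R\ge\sqrt N$. Suppose that an $\varepsilon$-private predictor has regret at most $R$. By averaging and padding with zero means, the same bound holds against each fixed comparator on every fractional trace of length at most $N$.

Put $\alpha=2R/N$. As $\varepsilon N\to\infty$, we have $\alpha\to0$ and $\varepsilon R=(1+o(1))L\ln L$. For large $C$, it follows that $\varepsilon\le L^2/R\le\alpha L^2$ and $1/(\alpha\varepsilon)\le N/2$.

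Let $\mu$ minimize $W$ among fractional traces of length at most $N$. Then $W(\mu)\le0$. Comparison with "never taken" gives $g(\mu)\ge-R$, so $|\mu|\le N/2$.

Proposition 2 with $w=W(\mu)$ now yields $\nu$ with $S(\nu)\ge(2-o(1))R$ and $g(\mu\nu)\le1/\varepsilon$. Compare with the sequence that predicts not taken on $\mu$ and taken afterwards. The regret is at least $(2-o(1))R-1/\varepsilon>R$, a contradiction.

**Lower bound for $s$ switches.** Use $k=\lceil s/2\rceil$ segments of length $\lfloor N/k\rfloor$, and fill any remainder with fair signs. Once the earlier segments are fixed, the predictions on the next segment define an $\varepsilon$-private predictor. We can therefore choose the segments in turn so that each has one-switch regret at least $R_1(\lfloor N/k\rfloor,\varepsilon)$.

The concatenated comparators switch at most $2k-1\le s$ times. Hence $R_s(N,\varepsilon)\ge kR_1(\lfloor N/k\rfloor,\varepsilon)$, which has the stated order. ∎
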